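# Cutting Plane Families Need Size exp(Θ(n²)) to Narrow the Semidefinite Gap for Random Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much valid inequalities in the space of linearized products can add to the SDP-relaxation of a quadratic program in $n$ bounded variables. Consider a non-convex quadratic form with Haar-distributed eigenvectors, a non-degenerate limiting spectrum and no outlying small eigenvalues. We show that all inequalities of rank $o(n)$, all inequalities with $o(n^2)$ non-zero coefficients, and any further $\exp(o(n^2))$ inequalities fixed in advance together close a vanishing fraction of the SDP gap. This includes all standard and non-standard split inequalities. The order $n^2$ of the exponent is optimal. It follows that such families do not improve Nesterov's ratio $\pi/2$. For the ternary test instances of Buchheim and Traversi, taken with Haar-distributed eigenvectors, they leave a gap of order $n$, even in the convex case.

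## 1 Introduction

We consider quadratic programs of the form

$$\mathrm{OPT}:=\min\{f(x)\mid x\in T^n\},\qquad f(x)=x^\top Qx+L^\top x+c, \tag{1}$$

where $Q$ is symmetric and $T\subseteq[-1,1]$ is a compact set containing $\pm1$. After scaling, this covers binary variables, ternary variables ($T=\{-1,0,1\}$), integer variables in a common bounded range, and BoxQP.

The usual way to obtain dual bounds is to replace $\ell(x)=\binom1x\binom1x^\top$ by a matrix variable $X$, indexed by $0,\dots,n$. Every quadratic polynomial $q$ then becomes a linear function $q[X]$ with $q[\ell(x)]=q(x)$. The SDP-relaxation is

$$z_{\rm SDP}:=\min\{f[X]\mid X\succeq0,\ X_{00}=1,\ X_{ii}\le1\text{ for }i=1,\dots,n\}.$$

It can be strengthened by the inequality $q[X]\ge0$ for any $q$ that is non-negative on $T^n$.

Many classes of such inequalities are known, among them the RLT, triangle, hypermetric and gap inequalities; see [9] for the last three. Letchford [16] and Burer and Letchford [7] studied the split inequalities $(w^\top x-s)(w^\top x-s-1)\ge0$. For bounded variables there are also non-standard split inequalities, which are valid products of two affine functions.

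Buchheim and Traversi [5] asked how well split inequalities approximate the convex hull, and examined this on random ternary instances with $n=10$. On average, split inequalities closed 66% of the SDP gap, and 74% together with non-standard ones. On convex instances they closed all of it. Both classes are used in the solver of de Meijer et al. [18]. Wei, Xu and Yu [23] proved that separating split inequalities is strongly NP-hard, and that they describe the unbounded integer hull exactly when $n\le5$.

Several limitations of strengthened SDP-relaxations are known. Dey et al. [8] showed that a single dense Eigen-CG inequality has small depth with respect to the relaxation by SDP and McCormick constraints. Raghavendra and Steurer [21] constructed worst-case gaps that survive local constraints. For Gaussian $Q$ and binary variables, the SDP bound is asymptotically the eigenvalue bound [19]. The same holds for sum-of-squares bounds whose degree is a small power of $n$ [10], and Bandeira, Kunisky and Wein [3] give evidence that it holds for all efficient certificates. There are also worst-case lower bounds on the size of semidefinite extended formulations [15], which for some constraint satisfaction problems reach $\exp(\tilde\Omega(n))$ [12]. For finite $T$, such bounds cannot exceed $|T|^n$. They therefore do not apply to families with more than exponentially many inequalities.

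In this paper we determine how large a family of inequalities must be in order to help on random instances. We put no restriction on the cost of separation or on the number of cuts drawn from the family. Let $f(x)=x^\top Qx$, where $Q$ has Haar-distributed eigenvectors and a regular spectrum (Definition 4) with negative left end. For every $\varepsilon>0$ there is a $\delta>0$ such that, with high probability, the following inequalities *together* close at most an $\varepsilon$-fraction of the SDP gap:

- all valid inequalities whose quadratic part has rank at most $\delta n$, up to a diagonal matrix;
- all valid inequalities with at most $\delta n^2$ non-zero coefficients;
- any $e^{\delta n^2}$ further valid inequalities chosen independently of $Q$.

Conversely, a fixed list of $e^{O(n^2)}$ inequalities closes a $(1-\varepsilon)$-fraction (Theorem 2). Thus, under any fixed encoding, some of the cuts must have descriptions of $\Omega(n^2)$ bits, a constant number for each entry of $Q$. The same holds for a class of convex ternary least squares problems. We also obtain a worst-case ratio (Corollary 1), a lower bound for branch-and-cut (Theorem 3), and a gap of order $n$ for the instances of [5] with Haar-distributed eigenvectors (Theorem 4).

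These results are asymptotic. They concern inequalities in the $X$-space, and cover neither extended formulations nor cuts that remove feasible points by optimality arguments. A related counting question, for tests of quantum entanglement, was treated by Aubrun and Szarek [2] with different methods.

A direct union bound does not give the result, since a linear function of a random SDP solution may deviate with probability $e^{-O(n)}$. We therefore divide each inequality into two parts. The part belonging to its largest eigenvalues is handled deterministically: we construct a distribution on $T^n$ that imitates the SDP solution on the corresponding subspace. The other part has small Frobenius norm, and deviates only with probability $e^{-\Omega(n^2)}$.

Section 2 contains definitions. Section 3 gives the deterministic part of the argument, and Section 4 the probabilistic part. In Section 5 we derive the bounds for random instances. Section 6 treats ternary instances with random linear terms.

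## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The matrix $\mathrm{off}(A)$ is $A$ with its diagonal set to zero. This operation at most doubles the operator and nuclear norms. The matrix $A_+$ is the projection of $A$ onto the positive semidefinite cone. The map $A\mapsto A_+$ is 1-Lipschitz in the Frobenius norm. For $\theta\le1$, any subset of the unit ball of a $d$-dimensional normed space has a $\theta$-net of size at most $(3/\theta)^d$.

**Definition 1** *Let $\mathscr S_n^+:=\{X\succeq0\mid X_{00}=1\}$ and $\mathrm{IQ}_n(T):=\mathrm{conv}\{\ell(x)\mid x\in T^n\}$. The* mean *of $X$ is $m(X):=(X_{0i})_{i=1}^n$, and its* covariance *is $\Sigma(X):=(X_{ij}-X_{0i}X_{0j})_{i,j=1}^n$. A polynomial $q(x)=x^\top Ax+b^\top x+a$ with symmetric $A$ is* valid *if $q\ge0$ on $T^n$. We set $A_q:=\mathrm{off}(A)$.*

**Definition 2** *A set $\mathcal A$ of symmetric $n\times n$ matrices with zero diagonal is* $\delta$-simple *if it is the union of*

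*(a) all matrices $\mathrm{off}(A)$ with $A$ symmetric of rank at most $\delta n$, and*

*(b) at most $e^{\delta n^2}$ linear subspaces, each of dimension at most $\delta n^2$.*

*The corresponding* simple closure *and its bound are*

$$\mathrm{CL}_n(\mathcal A):=\{X\in\mathscr S_n^+\mid q[X]\ge0\text{ for all valid }q\text{ with }A_q\in\mathcal A\},\qquad z_{\mathcal A}:=\min_{X\in \mathrm{CL}_n(\mathcal A)}f[X].$$

The constant, linear and diagonal coefficients of $q$ are unrestricted. Since $0\in\mathcal A$, we have $z_{\rm SDP}\le z_{\mathcal A}\le\mathrm{OPT}$.

**Example 1** *For $n\ge2/\delta$, part (a) covers all split, non-standard split, RLT, hypermetric and gap inequalities, and all inequalities in at most $\delta n$ of the variables $x_i$. Part (b) can accommodate any list of $e^{\delta n^2}$ inequalities. There are at most $(e/\gamma)^{\gamma n^2}$ supports of size at most $\gamma n^2$. So for small $\gamma$, part (b) can accommodate all inequalities with at most $\gamma n^2$ non-zero coefficients, together with any $e^{\gamma n^2}$ others.*

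We will compare the simple closure with the following set.

**Definition 3** *A matrix $X\in\mathscr S_n^+$ is* $K$-flat *if $(X_{0i},X_{ii})\in\mathrm{conv}\{(t,t^2)\mid t\in T\}$ for all $i\ge 1$ and $\|\Sigma(X)\|_F^2\le Kn$. The minimum of $f[X]$ over all $K$-flat $X$ is denoted by $z^K$.*

Without the norm bound, this is the relaxation of Buchheim and Wiegele [6]. Each $\ell(x)$ with $x\in T^n$ is $K$-flat, so $z^K\le\mathrm{OPT}$.

From Section 4 on, $Q=O\Lambda O^\top$, where $\Lambda$ is a deterministic diagonal matrix with $\|\Lambda\|\le1$ and $O$ is a Haar-distributed orthogonal matrix. The set $\mathcal A$ never depends on $O$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$, uniformly in $\mathcal A$.

Changing the sign of a column of $O$ does not change $Q$, so we may take $O\in SO(n)$. If $F$ is $a$-Lipschitz on $SO(n)$ in the Frobenius norm, then [17, Theorem 5.17]

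$$\mathbb P\big(|F(O)-\mathbb EF(O)|\ge s\big)\le2\exp\big(-(n-2)s^2/(24a^2)\big). \tag{2}$$

The other standard probabilistic inequalities that we use can be found in [4, 14].

## 3 The Simple Closure

In this section we show that a suitable point nearly satisfies a valid inequality as soon as it passes one linear test of small Frobenius norm.

Let $\mu=(\mu_1,\dots,\mu_n)$ be probability measures on $T$, with means $m_i$ and variances $\sigma_i^2$. We call $\mu$ *$\eta$-interior* if every $\mu_i$ gives mass at least $\eta$ to each of $1$ and $-1$. Then $2\eta\le\sigma_i^2\le1$. For $|t|\le2\eta$, let $\mu_i^t$ arise from $\mu_i$ by moving mass $t/2$ from $-1$ to $1$. It has mean $m_i+t$ and the same second moment as $\mu_i$.

Put $\Delta:=\mathrm{Diag}(\sigma)$. For a symmetric matrix $E$ with zero diagonal, let $X(\mu,E)$ be the matrix with mean $m$ and covariance $\Delta(I+E)\Delta$. If $\bar q$ denotes the expectation of $q$ under the product of the $\mu_i$, then

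$$q[X(\mu,E)]=\bar q+\langle\Delta A_q\Delta,E\rangle. \tag{3}$$

Our first lemma uses Krivine's rounding [13].

**Lemma 1** *If $\mu$ is $\eta$-interior and $q$ is valid, then $\|A_q\|_*\le\bar q/\eta^2$.*

**Proof.** For $w\in\{\pm2\eta\}^n$, the expectation of $q$ under the product of the $\mu_i^{w_i}$ is non-negative. It has the form $\bar q+b^\top w+w^\top A_qw$.

Let $E:=-\frac12\mathrm{off}(\mathrm{sgn}\,A_q)$, where the sign is applied to the eigenvalues. Then $\|E\|\le1$ and $\langle A_q,E\rangle=-\frac12\|A_q\|_*$. Let $a:=\mathrm{arsinh}\,1$. The operator norm is submultiplicative for the entrywise product, so the matrix $(\sin aE_{ij})$ has norm at most $\sinh a=1$. Hence $I+(\sin aE_{ij})$ is the covariance matrix of a centered Gaussian vector $g$.

For $w:=2\eta\,\mathrm{sign}(g)$ we have $\mathbb Ew=0$ and $\mathbb Ew_iw_j=\frac{8a}\pi\eta^2E_{ij}$ for $i\ne j$. Taking expectations gives $\bar q\ge\frac{4a}\pi\eta^2\|A_q\|_*$, and $4a>\pi$. □

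Next we show that certain linear images of a product distribution can be imitated on $T^n$ with exactly the right marginals. Exactness matters because we have no comparable bound on the linear coefficients of $q$.

**Lemma 2** *For all $\eta,\theta,K>0$ there is a $\rho>0$ with the following property. Let $\mu$ be $\eta$-interior, and let $B$ be an $n\times n$ matrix with $\|B\|\le K$ whose rows have Euclidean norm at most $\rho$. Then, for some symmetric $R$ with $\|R\|\le\theta$,*

$$X\big(\mu,\ \mathrm{off}((I+B)(I+B)^\top+R)\big)\in\mathrm{IQ}_n(T).$$

**Proof.** Let $\gamma\in(0,1)$ and $h:=\eta\gamma$. Draw $y_i\sim\mu_i$ independently and set

$$\zeta_i:=\frac{y_i-m_i}{\sigma_i},\qquad w:=B\zeta,\qquad \xi_i:=h\sin\frac{w_i}h-\mathbb E\,h\sin\frac{w_i}h,\qquad t_i:=\frac{1-\gamma}\gamma\sigma_i\xi_i .$$

Then $|t_i|\le2\eta$. Given $y$, choose the $x_i$ independently: with probability $1-\gamma$ put $x_i=y_i$, and otherwise draw $x_i$ from $\mu_i^{t_i}$. Since $\mathbb Et_i=0$, the law of $x_i$ is $\mu_i$. Moreover,

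$$\mathbb E[x_i\mid y]-m_i=(1-\gamma)\sigma_i(\zeta_i+\xi_i).$$

By conditional independence, $\mathbb E\ell(x)=X\big(\mu,(1-\gamma)^2\,\mathrm{off}(\mathrm{Cov}(\zeta+\xi))\big)$.

We have $\zeta+\xi=(I+B)\zeta+r$, where $r_i=\psi(w_i)-\mathbb E\psi(w_i)$ and $\psi(s):=h\sin(s/h)-s$. Note that $|\psi'(s)|\le|s|/h$ and $|\psi''|\le1/h$. Resampling $y_j$ changes $\zeta_j$ by at most $b:=\sqrt{2/\eta}$. For a unit vector $u$, the Efron–Stein inequality and Taylor's formula give

$$\mathrm{Var}(u^\top r)\le b^2\,\mathbb E\sum_j\Big(\sum_iu_i\psi'(w_i)B_{ij}\Big)^2+\frac{b^4}{4h^2}\sum_j\Big(\sum_i|u_i|B_{ij}^2\Big)^2 .$$

Since $\mathbb Ew_i^2\le\rho^2$, the first term is at most $b^2K^2\rho^2/h^2$. The matrix $(B_{ij}^2)$ has row sums at most $\rho^2$ and column sums at most $K^2$, so its norm is at most $K\rho$. Thus

$$\|\mathrm{Cov}(r)\|\le\omega^2:=(b^2+b^4/4)K^2\rho^2/h^2 .$$

By the Cauchy–Schwarz inequality, $R:=(1-\gamma)^2\mathrm{Cov}(\zeta+\xi)-(I+B)(I+B)^\top$ satisfies

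$$\|R\|\le2\gamma(1+K)^2+2(1+K)\omega+\omega^2.$$

It remains to choose first $\gamma$ and then $\rho$ small enough. □

We call a symmetric matrix $E$ with zero diagonal *$(K,\rho,\beta)$-spread* if $0\preceq I+E\preceq KI$ and

$$\sum_{j\in S}E_{ij}^2\le\rho^2\qquad\text{for all }i\text{ and all }S\text{ with }|S|\le\beta n. \tag{4}$$

The whole rows of $E$ may be long, so Lemma 2 does not show that $X(\mu,E)$ is close to $\mathrm{IQ}_n(T)$. We apply it only on a subspace adapted to the given inequality.

**Lemma 3** *For all $\eta,\theta\in(0,1)$ and $K\ge1$ there is a $\rho\in(0,1)$ such that the following holds whenever $\beta\in(0,1)$ and $r:=\lfloor\theta^2\rho^2\beta n\rfloor\ge1$. To each symmetric $A$ with $\|A\|_*\le1$ one can assign a matrix $Z(A)$ with $\|Z(A)\|_F\le r^{-1/2}$ such that*

$$q[X(\mu,E)]\ \ge\ -\frac{\bar q}{\eta^2}\Big(|\langle Z(A),E\rangle|+5K\theta\Big)$$

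*for all $\eta$-interior $\mu$, all $(K,\rho,\beta)$-spread $E$, and all valid $q$ with $A_q\neq0$ and*

$$\Big\|\frac{\Delta A_q\Delta}{\|\Delta A_q\Delta\|_*}-A\Big\|_*\le\theta .$$

**Proof.** Choose $\rho$ so that Lemma 2 applies, with error $\theta$, to matrices of norm at most $2K$ and row norms at most $2K\rho$.

*Step 1: the subspace.* Write $A=A_1+A_2$, where $A_1$ is the spectral part belonging to the $r$ eigenvalues of largest absolute value. Then $\|A_2\|\le1/r$, and so $\|A_2\|_F^2\le1/r$. Let the columns of $F\in\mathbb R^{n\times r}$ be the corresponding orthonormal eigenvectors.

Let $S$ be the set of rows of $F$ with norm above $\theta\rho$. Then $|S|\le r/(\theta\rho)^2\le\beta n$. Obtain $F'$ by setting these rows to zero. Let $U$ be spanned by the left singular vectors of $F'$ with singular value at least $\theta$. Then $U\perp\mathbb R^S$. The projector $P_U$ satisfies $P_U\preceq F'F'^\top/\theta^2$, so $\|P_Ue_i\|\le\rho$ for all $i$.

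Let $\Pi$ be the projector onto $\mathbb R^S\oplus U$. We have $\|(I-\Pi)F\|=\|(I-P_U)F'\|\le\theta$, which gives $\|A_1-\Pi A_1\Pi\|_*\le2\theta$. Put $Z(A):=A_2-\Pi A_2\Pi$. This matrix does not depend on $\mu$, $E$ or $q$, and $\|Z(A)\|_F\le\|A_2\|_F$.

*Step 2: imitating $E$ on the subspace.* The matrix $I+\Pi E\Pi=\Pi(I+E)\Pi+(I-\Pi)$ lies between $0$ and $KI$. With respect to $\mathbb R^S$, $U$ and their common orthogonal complement, it has a block Cholesky factorization $NN^\top$ with

$$N=\begin{pmatrix}(I+E_{SS})^{1/2}&0&0\\ *&*&0\\0&0&I\end{pmatrix}.$$

Let $B:=N-I$. Then $\|B\|\le2K$ and $B=\Pi B$. For $i\notin S$, row $i$ of $B$ is $(P_Ue_i)^\top B$ and has norm at most $2K\rho$. For $i\in S$ we use $|\sqrt{1+s}-1|\le|s|$ for $s\ge-1$. It shows that the squared norm of row $i$ is at most $(E_{SS}^2)_{ii}$, which is at most $\rho^2$ by (4).

So Lemma 2 applies to $B$. Put $\hat A:=\Delta A_q\Delta$ and $s:=\|\hat A\|_*$. Since $q$ is valid and $\hat A$ has zero diagonal, (3) gives

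$$\bar q+\langle\hat A,\Pi E\Pi\rangle\ge-\theta s.$$

*Step 3: the remainder.* Using (3) again, together with $\|E\|\le K$, we obtain

$$\frac{q[X(\mu,E)]}s\ \ge\ \Big\langle\frac{\hat A}s,E-\Pi E\Pi\Big\rangle-\theta\ \ge\ \langle A-\Pi A\Pi,E\rangle-3K\theta\ \ge\ \langle Z(A),E\rangle-5K\theta .$$

Finally, $s\le\|A_q\|_*\le\bar q/\eta^2$ by Lemma 1. □

The next lemma bounds the number of tests needed for a simple set.

**Lemma 4** *For all $\eta,\theta\in(0,1)$ there is a constant $C$ such that, for every $\delta$-simple $\mathcal A$ with $n\ge1/\delta$, the set*

$$\big\{\Delta A\Delta/\|\Delta A\Delta\|_*\ \big|\ 0\ne A\in\mathcal A,\ \Delta\text{ diagonal with entries in }[\sqrt{2\eta},1]\big\}$$

*contains a $\theta$-net for the nuclear norm of size at most $e^{C\delta n^2}$.*

**Proof.** It suffices to cover the set by that many balls of radius $10\theta$ with arbitrary centers, and then to replace $\theta$ by $\theta/20$.

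For part (b) of Definition 2, round the entries of $\Delta$ down to powers of $1+\theta$, obtaining one of $e^{O(n)}$ matrices $\Delta_0$. Then $\|\Delta A\Delta-\Delta_0A\Delta_0\|_*\le3\theta\|\Delta_0A\Delta_0\|_*$, so the normalized matrices differ by at most $6\theta$. For each subspace $V$ in (b), the unit sphere of $\Delta_0V\Delta_0$ has a $\theta$-net of size $(3/\theta)^{\delta n^2}$.

Part (a) is invariant under diagonal scaling. So let $\|A\|_*=1$ and $A=H+D$, where $D$ is diagonal and $H$ has rank at most $k:=\lfloor\delta n\rfloor$. By Weyl's inequality, the singular values satisfy $s_{k+j}(D)\le s_j(A)$. Move the $k$ entries of $D$ of largest absolute value into $H$. Then $A=\mathrm{off}(H)$, where now $\mathrm{rank}\,H\le2k$ and $\|H\|_*\le2$.

Write $H=F\,\mathrm{Diag}(v)F^\top$ with $F\in\mathbb R^{n\times2k}$, $\|F\|\le1$ and $\|v\|_1\le2$. Take $\theta$-nets for $F$ and $v$ in these norms. They approximate $H$ within $5\theta$, and hence $A$ within $10\theta$, using at most $(6/\theta)^{2k(n+1)}$ points. □

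## 4 Construction of Feasible Points

We now replace a flat point by a point of the simple closure with almost the same objective value. The correlations of the new point will be taken from

$$\mathcal G_M(Q):=\big\{\mathrm{off}\big(\Gamma(D-Q)_+\Gamma\big)\ \big|\ D,\Gamma\text{ diagonal},\ \|D\|,\|\Gamma\|\le M\big\}.$$

This set has only $2n$ parameters, so all of its members pass the tests at once.

**Lemma 5** *For all $M\ge1$ and $t>0$ there are $\delta_0,\beta\in(0,1)$ such that:*

*(a) For any fixed set $\mathcal Z$ of at most $e^{\delta_0n^2}$ matrices of Frobenius norm at most one, w.h.p. $|\langle Z,G\rangle|\le t\sqrt n$ for all $Z\in\mathcal Z$ and $G\in\mathcal G_M(Q)$.*

*(b) W.h.p., for all $G\in\mathcal G_M(Q)$, the sum of the squares of any $\beta n^2$ or fewer entries of $G$ is at most $t^2n$.*

**Proof.** (a) Fix $Z$, $D$ and $\Gamma$. Conjugation by a diagonal sign matrix preserves the law of $Q$ and fixes $D$ and $\Gamma$. Hence $\mathbb EG=0$. The function $O\mapsto\langle Z,G\rangle$ is $2M^2$-Lipschitz. By (2), its absolute value exceeds $t\sqrt n/2$ with probability at most $2e^{-at^2n^2/M^4}$, for an absolute constant $a>0$.

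Take a union bound over $\mathcal Z$ and over a grid of mesh $1/n$ for the entries of $D$ and $\Gamma$. The grid has $e^{O(n\log n)}$ points, and rounding to it changes $G$ by $O(n^{-1/2})$ in the Frobenius norm. So $\delta_0=at^2/(2M^4)$, or any smaller value, suffices.

(b) Apply (a), with $t/2$ in place of $t$, to $\frac12$-nets of the unit spheres of all coordinate subspaces of dimension at most $\beta n^2$. Together these have at most $(6e/\beta)^{\beta n^2}$ elements, which is admissible for small $\beta$. □

**Lemma 6** *Let $\Sigma\succeq0$ have diagonal entries $\sigma_i^2\le1$ and satisfy $\|\Sigma\|_F^2\le Kn$. Let $\|Q\|\le1$ and $M\ge\max\{K,4\}$. Then there is a diagonal $D$ with $\|D\|\le M$ such that $Y:=M(D-Q)_+$ satisfies*

$$\langle Q,Y\rangle\le\langle Q,\Sigma\rangle+\frac{Kn}M,\qquad\sum_i|Y_{ii}-\sigma_i^2|\le\frac{4n}M .$$

**Proof.** Let $Y$ minimize the coercive convex function

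$$\Phi(Y):=\langle Q,Y\rangle+\frac1{2M}\|Y\|_F^2+M\sum_i|Y_{ii}-\sigma_i^2|$$

over $Y\succeq0$. By the optimality conditions, $Y$ also minimizes $\langle Q-D,Y\rangle+\|Y\|_F^2/(2M)$ over $Y\succeq0$, for some diagonal $D$ with $\|D\|\le M$. Hence $Y=M(D-Q)_+$.

The inequality $\Phi(Y)\le\Phi(\Sigma)\le\langle Q,\Sigma\rangle+Kn/(2M)$ gives the first claim. With $d:=\sum_i|Y_{ii}-\sigma_i^2|$ we have $\langle Q,Y\rangle\ge-n-d$ and $\Phi(\Sigma)\le3n/2$. Thus $(M-1)d\le5n/2$, which gives the second claim. □

The following theorem makes no assumption on the spectrum beyond $\|\Lambda\|\le1$.

**Theorem 1** *For all $K\ge1$ and $\varepsilon\in(0,\frac12]$ there is a $\delta>0$ such that, for every $\delta$-simple $\mathcal A$, the following holds w.h.p. For every $K$-flat $X$ there is an $X'\in\mathrm{CL}_n(\mathcal A)$ with*

$$m(X')=(1-\varepsilon)\,m(X),\qquad f_0[X']\le f_0[X]+5\varepsilon n,$$

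*where $f_0(x):=x^\top Qx$. In particular, simultaneously for all $L$ and $c$,*

$$z_{\mathcal A}\le z^K+5\varepsilon n+\varepsilon\|L\|_1. \tag{5}$$

**Proof.** *Step 1: constants.* Let $\eta:=\varepsilon/2$. Choose $M\ge\max\{K+1,4,1/\varepsilon\}$ with $(K+6)/M+2\sqrt{10/M}\le\varepsilon/2$. Set

$$K':=1+M^2(M+1),\qquad\theta:=\varepsilon\eta^2/(24K').$$

Take $\rho$ from Lemma 3 for $\eta,\theta,K'$. Take $\beta$ from Lemma 5(b) for $t=\rho/\sqrt M$.

Let $\mathcal N$ be the net of Lemma 4. The matrices $Z(A)$, $A\in\mathcal N$, do not depend on $O$. For large $n$ their Frobenius norms are at most $(\theta^2\rho^2\beta n/2)^{-1/2}$. By Lemma 5(a), if $\delta$ is small enough, then w.h.p.

$$|\langle Z(A),G\rangle|\le\theta\qquad\text{for all }A\in\mathcal N,\ G\in\mathcal G_M(Q). \tag{6}$$

Assume from now on that (6) and the event of Lemma 5(b) hold, and let $X$ be $K$-flat.

*Step 2: marginals.* Choose measures on $T$ with moments $(X_{0i},X_{ii})$. Mix each of them, with weight $\varepsilon$, with the uniform measure on $\{\pm1\}$. The resulting $\mu$ is $\eta$-interior and has mean $(1-\varepsilon)m(X)$.

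Let $X^1$ have the first and second moments of the $\mu_i$, and $X^1_{ij}:=(1-\varepsilon)^2X_{ij}$ for distinct $i,j\ge1$. The lower right block of $X^1$ is $(1-\varepsilon)^2$ times that of $X$, plus a diagonal matrix with entries in $[0,2\varepsilon]$. Hence $f_0[X^1]\le f_0[X]+4\varepsilon n$. The covariance $\Sigma$ of $X^1$ is $(1-\varepsilon)^2\Sigma(X)$ plus a non-negative diagonal matrix. So $\Sigma\succeq0$ and $\|\Sigma\|_F^2\le(K+1)n$.

*Step 3: correlations.* Take $Y$ from Lemma 6. Let $\Gamma_0$ be diagonal with entries $1/\max\{\sigma_i,\sqrt{Y_{ii}}\}$. These are at most $\varepsilon^{-1/2}\le\sqrt M$, so $\mathrm{off}(\Gamma_0Y\Gamma_0)\in\mathcal G_M(Q)$. Let $J$ be the set of rows of this matrix that violate (4). By Lemma 5(b), $|J|\le n/M$.

Obtain $\Gamma$ from $\Gamma_0$ by setting the entries in $J$ to zero, and put $E:=\mathrm{off}(\Gamma Y\Gamma)\in\mathcal G_M(Q)$. Then $E$ satisfies (4). The diagonal entries of $\Gamma Y\Gamma$ lie in $[0,1]$, so $\Gamma Y\Gamma\preceq I+E\preceq I+\Gamma Y\Gamma$. Thus $E$ is $(K',\rho,\beta)$-spread. Define

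$$X':=X\big(\mu,(1-\varepsilon/4)E\big)\in\mathscr S_n^+ .$$

*Step 4: feasibility.* Let $q$ be valid with $A_q\in\mathcal A$. If $A_q=0$, then $q[X']=\bar q\ge0$. Otherwise Lemma 3 and (6) give $q[X(\mu,E)]\ge-6K'\theta\bar q/\eta^2=-\varepsilon\bar q/4$. Therefore

$$q[X']=\tfrac\varepsilon4\,\bar q+\big(1-\tfrac\varepsilon4\big)\,q[X(\mu,E)]\ge0 .$$

*Step 5: objective value.* Let $H:=\Delta\Gamma$, so that $0\preceq H\preceq I$. We have $\Delta(I+E)\Delta=HYH+D'$ with $D'\succeq0$ diagonal. Both $D'_{ii}$ and $(1-H_{ii})^2Y_{ii}$ are at most $|Y_{ii}-\sigma_i^2|$ for $i\notin J$, and at most $1+|Y_{ii}-\sigma_i^2|$ for $i\in J$. Hence $\mathrm{tr}\,D'$ and $\|(I-H)Y^{1/2}\|_F^2$ are at most $5n/M$. Since $\mathrm{tr}\,Y\le2n$,

$$\langle Q,\Delta(I+E)\Delta\rangle\le\langle Q,Y\rangle+2n\sqrt{10/M}+5n/M\le\langle Q,\Sigma\rangle+\varepsilon n/2 .$$

Finally $\|\Delta E\Delta\|_*\le2n$, so shrinking $E$ by the factor $1-\varepsilon/4$ costs at most $\varepsilon n/2$. As $X'$ and $X^1$ have the same mean, $f_0[X']\le f_0[X^1]+\varepsilon n$. □

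## 5 Results for Random Instances

### 5.1 Quality of the Simple Closure

**Definition 4** *The spectrum $\Lambda=\Lambda_n$ is* regular with left end $\lambda$ *if its empirical distribution converges weakly to a measure that is not a point mass, $\lambda$ is the minimum of the support of this measure, and the smallest eigenvalue $\lambda_{\min}$ converges to $\lambda$.*

Random spectra independent of $O$ are handled by conditioning. This covers suitably scaled matrices from the Gaussian orthogonal ensemble, and the spectra used in [5]. From now on, constants may depend on the limiting spectrum. We need one lemma to bound OPT and one to bound $z^K$.

**Lemma 7** *Let the spectrum be regular. For every $C$ there is a $\kappa>0$ such that, for any fixed set of at most $e^{Cn}$ vectors, w.h.p. each vector $u$ of the set satisfies*

*(a) $u^\top Qu\ge(\lambda_{\min}+\kappa)\|u\|^2$;*

*(b) $\sum_{i\in S}(Qu)_i^2\ge\kappa\|u\|^2$ for every set $S$ of at least $n/6$ indices on which $u$ vanishes.*

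**Proof.** Let $v$ be uniform on the unit sphere of $\mathbb R^N$ and let $P$ be a projector of rank $k$. Then

$$\mathbb P(\|Pv\|\le t)\le2^{N/2}t^k. \tag{7}$$

Indeed, the corresponding cone meets the unit ball $B^N$ in a subset of $tB^k\times B^{N-k}$, and $B^k\times B^{N-k}\subseteq\sqrt2B^N$.

By regularity, there is a $\gamma>0$ such that, for large $n$, two intervals at distance $2\gamma$ each contain at least $\gamma n$ eigenvalues. Let $P_1,P_2$ be the corresponding coordinate projectors. Let $\|u\|=1$, and let $w$ be the component of $Qu$ orthogonal to $u$. Then

$$\|w\|=\min_s\|(\Lambda-sI)O^\top u\|\ge\gamma\min_{j=1,2}\|P_jO^\top u\|.$$

By (7) and a union bound, w.h.p. $\|w\|\ge\gamma t$ for all $u$, if $t$ is a small enough constant. Since $0\preceq Q-\lambda_{\min}I\preceq2I$, we have $u^\top(Q-\lambda_{\min}I)u\ge\|w\|^2/2$. This proves (a).

The law of $w$ is invariant under rotations fixing $u$. So its direction is uniform in $u^\perp\supseteq\mathbb R^S$. Also $Qu$ and $w$ agree on $S$. Applying (7) again, with a further union bound over $S$, proves (b). □

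**Lemma 8** *Let the spectrum be regular with left end $\lambda$. For every $\varepsilon>0$ there is a $K$ such that w.h.p. some $W\succeq0$ with unit diagonal satisfies $\|W\|_F^2\le Kn$ and $\langle Q,W\rangle\le(\lambda+\varepsilon)n$.*

**Proof.** We proceed as in [19]. Let $P$ be the spectral projector of $Q$ for the eigenvalues up to $\lambda+\varepsilon/2$. Its rank $k$ is at least $\alpha n$ for some $\alpha>0$. By (2), w.h.p. all diagonal entries of $\frac nkP$ are $1+o(1)$. Rescale rows and columns to obtain $W$. Then $\|W\|\le2/\alpha$, and both claims follow. □

**Theorem 2** *Let the spectrum be regular with left end $\lambda$, and let $f(x)=(x-t)^\top Q(x-t)$. Assume one of the following:*

*(i) $\lambda<0$ and $t=0$;*

*(ii) $T=\{-1,0,1\}$, $\Lambda\succeq0$, $\lambda=0$, and $t\in[-\frac12,\frac12]^n$ is deterministic with $\|t\|^2=\Omega(n)$.*

*Then for every $\varepsilon>0$ there are $\delta,C>0$ such that:*

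*(a) For every $\delta$-simple $\mathcal A$, w.h.p.*

$$z_{\mathcal A}-z_{\rm SDP}\le\varepsilon\,(\mathrm{OPT}-z_{\rm SDP}).$$

*(b) There is a list of at most $e^{Cn^2}$ valid inequalities, not depending on $O$, which w.h.p. closes at least a $(1-\varepsilon)$-fraction of the SDP gap.*

**Proof.** We first show that, for some $c_0>0$, w.h.p.

$$\mathrm{OPT}\ge(\lambda+c_0)n. \tag{8}$$

In case (ii), apply Lemma 7(a) to the $3^n$ vectors $x-t$, each of which has norm at least $\|t\|$.

In case (i), apply it to all sign vectors. A point $x\in[-1,1]^n$ with $\|x\|^2=(1-s)n$ lies within distance $\sqrt{sn}$ of a sign vector. Hence

$$x^\top Qx/n\ \ge\ \lambda_{\min}+\max\{|\lambda_{\min}|s,\ \kappa-2\sqrt s\},$$

and the maximum is bounded away from zero. This proves (8).

(a) Let $\varepsilon'>0$ and take $W$ from Lemma 8 for $\varepsilon'$. In case (i), let $X$ have mean $0$ and covariance $W$. In case (ii), let $X$ have mean $t$ and covariance $W/4$, and note that $|t_i|\le t_i^2+\frac14\le1$. In both cases $X$ is $K$-flat, $f[X]\le(\lambda+\varepsilon')n$, and $\|L\|_1\le n$. By (5),

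$$\lambda n-o(n)\le z_{\rm SDP}\le z_{\mathcal A}\le(\lambda+7\varepsilon')n .$$

Together with (8), this proves (a) for small $\varepsilon'$. It also shows that the SDP gap is w.h.p. at least $c_0n/2$.

(b) Take an $\varepsilon'$-net of the symmetric matrices in the unit ball of the operator norm. It has at most $(3/\varepsilon')^{n^2}$ elements. For each element $Q'$, put $f'(x):=(x-t)^\top Q'(x-t)$ and list the valid polynomial $f'-\min_{T^n}f'$.

If $\|Q-Q'\|\le\varepsilon'$, then $|f[X]-f'[X]|\le3\varepsilon'n$ on the feasible set of the SDP-relaxation. So the strengthened bound is at least $\mathrm{OPT}-6\varepsilon'n$. □

For $Q\preceq0$ and $f(x)=x^\top Qx$, Nesterov [20] proved $z_{\rm SDP}\ge\frac\pi2\mathrm{OPT}$. Alon and Naor [1] showed that this is tight for the SDP-relaxation itself. It remains tight for simple closures.

**Corollary 1** *For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, for all large $n$ and every $\delta$-simple $\mathcal A$, some concave quadratic form satisfies $z_{\mathcal A}\le(\frac\pi2-\varepsilon)\mathrm{OPT}<0$.*

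**Proof.** Let $\alpha>0$ be small and $k:=\lfloor\alpha n\rfloor$. Let $Q=-P$, where $P$ projects onto the range of an $n\times k$ standard Gaussian matrix $G$. The spectrum is regular with $\lambda=-1$. By the preceding proof, $z_{\mathcal A}\le(-1+\alpha)n$ w.h.p. if $\delta$ is small.

By symmetrization and contraction, $\mathbb E\max_{\|y\|=1}\|Gy\|_1\le n\sqrt{2/\pi}+2\sqrt{nk}$. This maximum is concentrated within $o(n)$. The smallest singular value of $G$ is w.h.p. at least $\sqrt n-\sqrt k-o(\sqrt n)$. So for all $x\in[-1,1]^n$,

$$\|Px\|\le\max_{y\ne0}\frac{\|Gy\|_1}{\|Gy\|}\le\big(\sqrt{2/\pi}+O(\sqrt\alpha)\big)\sqrt n .$$

Hence $\mathrm{OPT}\ge-(2/\pi+O(\sqrt\alpha))n$. □

### 5.2 Performance of Branch-and-Cut

We model the leaves of a branch-and-cut tree by convex sets $P_1,\dots,P_N$ that cover $T^n$, together with boxes $B_j$ satisfying $P_j\subseteq B_j\subseteq[-1,1]^n$. These sets may depend on $Q$.

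The bound at leaf $j$ is the minimum of $f[X]$ over all $X\in\mathscr S_n^+$ such that $m(X)\in P_j$ and $q[X]\ge0$ whenever $A_q\in\mathcal A$ and $q\ge0$ on $T^n\cap B_j$. The model allows branching on arbitrary split disjunctions, and cuts that use the local variable bounds. It does not include cuts whose validity depends on the other branching constraints.

**Theorem 3** *In case (i) of Theorem 2, for every $\varepsilon>0$ there is a $\delta>0$ such that the following holds w.h.p. for each $\delta$-simple $\mathcal A$. Every tree with at most $e^{\delta n}$ leaves has a leaf whose bound is at most $z_{\rm SDP}+\varepsilon(\mathrm{OPT}-z_{\rm SDP})$.*

**Proof.** For large $n$, some $2\delta$-simple set $\mathcal A'$ contains all matrices obtained from $\mathcal A$ by setting some rows and the same columns to zero. Assume the events of Lemma 8, and of Theorem 1 for $\mathcal A'$, with a small accuracy $\varepsilon'$.

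Some $P_j$ contains at least $e^{-\delta n}2^n$ sign vectors. Let $m\in P_j$ be their average. By Jensen's inequality,

$$e^{\|m\|^2}\le e^{\delta n}\,2^{-n}\sum_{x\in\{\pm1\}^n}e^{m^\top x}\le e^{\delta n+\|m\|^2/2}.$$

Hence $\|m\|^2\le2\delta n$, and $J:=\{i\mid|m_i|>\frac12\}$ has at most $8\delta n$ elements.

Put $m'_i:=m_i/(1-\varepsilon')$ for $i\notin J$ and $m'_i:=0$ for $i\in J$. Let $X$ have mean $m'$ and covariance $HWH$, where $H:=\mathrm{Diag}(\sqrt{1-m_i'^2})$. Then $X$ is $K$-flat and $f[X]\le(\lambda+\varepsilon'+O(\sqrt\delta))n$. Theorem 1 gives $X'\in\mathrm{CL}_n(\mathcal A')$ whose mean agrees with $m$ outside $J$.

Draw independent signs $s_i$, $i\in J$, with means $m_i$. Obtain $X^s$ from $X'$ by replacing its $i$-th Gram vector, for $i\in J$, by $s_i$ times its zeroth Gram vector. This changes the objective value by $O(\sqrt\delta)n$. We have $q[X^s]=q^s[X']$, where $q^s$ arises from $q$ by fixing $x_J=s$.

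For $i\notin J$, both signs occur in $P_j$, so the $i$-th side of $B_j$ is $[-1,1]$. For $i\in J$, that side contains $s_i$ almost surely. So if $q$ is one of the cuts at leaf $j$, then $q^s$ is valid on $T^n$ and $A_{q^s}\in\mathcal A'$. Consequently $\mathbb EX^s$, which has mean $m$, is feasible at leaf $j$. Its value is at most $(\lambda+6\varepsilon'+O(\sqrt\delta))n$, and the claim follows from (8). □

## 6 Ternary Case: Random Linear Terms

We finally return to the instances of [5]. Let $T=\{-1,0,1\}$ and fix $p\in[0,1]$. Draw $\lfloor pn\rfloor$ eigenvalues uniformly from $[-1,0]$ and the others uniformly from $[0,1]$. Draw $L$ uniformly from $[-1,1]^n$ and let $c=0$. All choices are independent. In [5] the eigenvectors are obtained by orthonormalizing vectors with uniform entries. We use Gaussian entries instead, so that $O$ is Haar-distributed.

**Theorem 4** *In this model, for every $p\in[0,1]$ there are $\gamma,\delta>0$ such that, for every $\delta$-simple $\mathcal A$ fixed in advance, w.h.p. $z_{\mathcal A}\le\mathrm{OPT}-\gamma n$.*

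Since $\mathrm{OPT}-z_{\rm SDP}\le2n$, a fixed fraction of the SDP gap remains open. In particular, the exactness observed in [5] for small convex instances does not persist in this model.

The proof has two parts. We show that a flat point improves on any weakly correlated distribution of integer points, by an amount proportional to its variance. We then find such a distribution whose variance is much larger than its loss in objective value. Let $\chi(x)\in\{0,1\}^{3n}$ be the vector of indicators of the events $x_i=a$, for $a\in T$.

**Lemma 9** *Let the spectrum be regular. There is a $c_1>0$ such that for all $K,\varepsilon>0$ there is a $K'$ for which the following holds w.h.p. For every $L\in[-1,1]^n$ and every random vector $x\in T^n$ with $\|\mathrm{Cov}\,\chi(x)\|_F^2\le Kn$,*

$$z^{K'}\le\mathbb Ef(x)-c_1\,\mathrm{tr}\,\mathrm{Cov}(x)+\varepsilon n .$$

*Here the expectations are taken over $x$ only.*

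**Proof.** Assume the event of Lemma 7 for $\{-2,\dots,2\}^n$. Replace each $x_i$, independently with probability $\varepsilon'$, by a uniform sign. This changes $\mathbb Ef(x)$ and $\mathrm{tr}\,\mathrm{Cov}(x)$ by $O(\varepsilon')n$, and increases $K$ by at most one. So we may assume $\mathrm{Var}\,x_i\ge\varepsilon'$ for a small constant $\varepsilon'>0$.

Let $v:=x-\mathbb Ex$ and $g:=2Qx+L$. Since $\|g\|^2\le9n$, the set $S:=\{i\mid\mathbb Eg_i^2\le121\}$ misses at most $n/12$ indices. For $i\in S$, write $(Qv)_i=d_iv_i+y_i$ with $d_i\in\mathbb R$ and $\mathbb Ev_iy_i=0$. For $i\notin S$, put $y_i:=0$. Let $\omega_i^2:=\mathbb Ey_i^2$. As $2Qv=g-\mathbb Eg$, we have $\omega_i\le5.5$ and $|d_i|\le5.5/\sqrt{\varepsilon'}$. With $s:=1/12$, define

$$x_i':=a_i(x_i-sy_i),\qquad a_i:=(1+s^2\omega_i^2)^{-1/2}\ge0.9 .$$

Since $y_i$ is centered and uncorrelated with $x_i$,

$$|\mathbb Ex_i'|\le|\mathbb Ex_i|\le\mathbb Ex_i^2\le\mathbb Ex_i'^2\le1.$$

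Moreover, $x'-\mathbb Ex'$ is the image of $v$ under a matrix of norm at most $2+1/\sqrt{\varepsilon'}$, and $\|\mathrm{Cov}(x)\|_F\le2\|\mathrm{Cov}\,\chi(x)\|_F$. So $\mathbb E\ell(x')$ is $K'$-flat for some $K'$ depending only on $K$ and $\varepsilon'$.

Put $h:=x'-x$. We have $\mathbb Eg_iy_i=2\omega_i^2$ and $1-a_i\le s^2\omega_i^2/2$. Therefore

$$\mathbb Eg_ih_i\le(-1.8s+5.5s^2)\,\omega_i^2,\qquad\mathbb Eh_i^2\le1.5s^2\omega_i^2 .$$

As $f(x')-f(x)\le g^\top h+\|h\|^2$, we obtain $\mathbb Ef(x')\le\mathbb Ef(x)-s\sum_i\omega_i^2$.

It remains to bound $\sum_i\omega_i^2$ from below. Let $\tilde x$ be an independent copy of $x$ and $u:=x-\tilde x$. Then

$$2\sum_i\omega_i^2=\sum_{i\in S}\mathbb E\big((Qu)_i-d_iu_i\big)^2\ \ge\ \mathbb E\sum_{i\in S,\ u_i=0}(Qu)_i^2 .$$

The number of zeros of $u$ is $\chi(x)^\top\chi(\tilde x)$. Its mean is at least $n/3$ and its variance is at most $Kn+2n\sqrt{Kn}$. So with probability $1-o(1)$ it is at least $n/4$, and then $u$ has at least $n/6$ zeros in $S$. Lemma 7(b) now gives $\sum_i\omega_i^2\ge\kappa\,\mathrm{tr}\,\mathrm{Cov}(x)-o(n)$. We can take $c_1:=\kappa/12$. □

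**Proof of Theorem 4.** *Step 1: reduction to expectations.* W.h.p. the sorted eigenvalues in each of the two groups are within $o(1)$ of equally spaced points. Replacing them by these points changes all bounds by $o(n)$. So we may assume that $\Lambda$ is deterministic and regular.

Both OPT and $z^K$ are $2n$-Lipschitz in $O$, and change by at most 2 when one $L_i$ changes. By (2) and the bounded differences inequality, they are w.h.p. within $o(n)$ of their means. In view of (5), it suffices to show that $\mathbb E[\mathrm{OPT}-z^K]=\Omega(n)$ for some constant $K$.

*Step 2: sensitivity to $L$.* Let $x^*$ be the almost surely unique optimal solution. For $k\in\mathbb N$, divide $[-1,1]$ into $k$ equal cells and write $L=\bar L+g/k$, where $\bar L_i$ is the midpoint of the cell containing $L_i$. Then $g$ is uniform on $[-1,1]^n$ and independent of $(Q,\bar L)$. Set $V_k:=-\mathbb E\,g^\top x^*$.

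Let $\mathrm{OPT}_0$ be the optimal value for $L=0$. Since $V_1=-\mathbb EL^\top x^*$,

$$\mathbb E\,\mathrm{OPT}\ge\mathbb E\,\mathrm{OPT}_0-V_1. \tag{9}$$

If $p=0$, then $\mathrm{OPT}_0=0$. Setting $x_i=-\mathrm{sign}\,L_i$ for $|L_i|>\frac12$, and $x_i=0$ otherwise, gives expected value $-n/8+o(n)$. So (9) yields $V_1\ge n/8-o(n)$.

If $p>0$, then (8) and Lemma 8 give $\mathbb E[\mathrm{OPT}_0-z^K]\ge c_0n/2$ for large $K$ and $n$, because $L$ does not affect the value of a point with mean zero. By (9), we are done unless $V_1\ge c_0n/4$. In both cases we may therefore assume $V_1\ge c_2n$ for a constant $c_2>0$.

With all other data fixed, $x_i^*$ is a non-increasing step function of $L_i$. A unit step at $L_i=2s-1$ contributes $\varphi(ks)/k$ to $V_k$, where $\varphi(s):=\{s\}(1-\{s\})$ and $\{s\}$ is the fractional part. The function $\varphi$ is even and subadditive, so $\varphi(s)\le\varphi(ks)+\varphi((k+1)s)$. Hence $V_1\le kV_k+(k+1)V_{k+1}$.

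Let $k_0:=\lceil8/c_1\rceil$. We can thus fix $k\in\{k_0,k_0+1\}$ with $V:=V_k\ge c_3n$, where $c_3:=c_2/(2k_0+2)$.

*Step 3: reducing correlations.* We use the conditioning argument known from [11, 22]. Let $i_1,i_2,\dots$ be independent uniform indices. Let $\mathcal H_r$ be generated by $Q$, $\bar L$, the indices $i_1,\dots,i_r$ and the values $x^*_{i_1},\dots,x^*_{i_r}$. Put $C_r:=\mathrm{Cov}(\chi(x^*)\mid\mathcal H_r)$.

Revealing $x_i^*$ decreases the expected variance of a random variable by at least four times its squared covariance with any one of the three indicators of $x_i^*$. Summing over the entries of $\chi(x^*)$ and averaging over $i$ gives

$$\mathbb E\,\mathrm{tr}\,C_r-\mathbb E\,\mathrm{tr}\,C_{r+1}\ge\mathbb E\|C_r\|_F^2/n .$$

Let $\tau:=(c_3/4)^2$. As $\mathrm{tr}\,C_0\le n$, some $r\le\tau n$ satisfies $\mathbb E\|C_r\|_F^2\le n/\tau$.

Let $m:=\mathbb E[x^*\mid\mathcal H_r]$. Given $Q$, $\bar L$ and the indices, $m$ takes at most $3^r$ values, each of norm at most $\sqrt n$. The sub-Gaussian maximal inequality yields

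$$-\mathbb E\,g^\top m\le\sqrt{2nr\ln3}\le V/2 .$$

An integer random variable $\xi$ with an independent copy $\xi'$ satisfies $\mathbb E|\xi-\mathbb E\xi|\le\mathbb E|\xi-\xi'|\le2\,\mathrm{Var}\,\xi$. It follows that

$$V/2\le-\mathbb E\,g^\top(x^*-m)\le2\,\mathbb E\,\mathrm{tr}\,\mathrm{Cov}(x^*\mid\mathcal H_r). \tag{10}$$

*Step 4: conclusion.* Let $L':=\bar L+g'/k$, where $g'$ is a copy of $g$ independent of everything else. The instance $(Q,L')$ has the same law as $(Q,L)$. In this instance, $x^*$ has expected objective value $\mathbb E\,\mathrm{OPT}+V/k$.

Apply Lemma 9 to $(Q,L')$ and to the law of $x^*$ given $\mathcal H_r$, whenever $\|C_r\|_F^2\le K_1n$. By Markov's inequality, the lemma is applicable except with probability $1/(\tau K_1)+o(1)$. In the exceptional case we use only that $z^{K'}$ is at most the value of any feasible solution. With (10) we obtain

$$\mathbb E\,z^{K'}\le\mathbb E\,\mathrm{OPT}+\frac Vk-\frac{c_1V}4+\Big(\varepsilon+\frac{c_1}{\tau K_1}+o(1)\Big)n .$$

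We have $V/k\le c_1V/8$ and $V\ge c_3n$. So for small $\varepsilon$ and large $K_1$, the right-hand side is at most $\mathbb E\,\mathrm{OPT}-c_1c_3n/16$. □

Unlike Theorem 2, Theorem 4 does not say that the fraction of the gap closed tends to zero. With a linear term, the elementary split inequalities $X_{ii}\ge|X_{0i}|$ may already close a positive fraction. We leave open whether simple closures asymptotically gain anything beyond these $2n$ inequalities.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35:787–803, 2006.

[2] G. Aubrun and S. Szarek. Dvoretzky's theorem and the complexity of entanglement detection. arXiv:1510.00578, 2015.

[3] A. Bandeira, D. Kunisky, and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. In *Proceedings of ITCS*, 2020.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

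[5] C. Buchheim and E. Traversi. On the separation of split inequalities for non-convex quadratic integer programming. Preprint, Technische Universität Dortmund, 2013.

[6] C. Buchheim and A. Wiegele. Semidefinite relaxations for non-convex quadratic mixed-integer programming. *Mathematical Programming*, 141:435–452, 2013.

[7] S. Burer and A. Letchford. Unbounded convex sets for non-convex mixed-integer quadratic programming. *Mathematical Programming*, 143:231–256, 2014.

[8] S. Dey, N. Jiang, A. Kazachkov, A. Lodi, and G. Muñoz. Chvátal–Gomory rounding of eigenvector inequalities for QCQPs. arXiv:2604.00932, 2026.

[9] M. Deza and M. Laurent. *Geometry of Cuts and Metrics*. Springer, 1997.

[10] M. Ghosh, F. G. Jeronimo, C. Jones, A. Potechin, and G. Rajendran. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. In *Proceedings of FOCS*, 2020.

[11] V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *Proceedings of STOC*, 2019.

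[12] P. Kothari and A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[13] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31:16–30, 1979.

[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] J. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *Proceedings of STOC*, 2015.

[16] A. Letchford. Integer quadratic quasi-polyhedra. In *Integer Programming and Combinatorial Optimization*, volume 6080 of *Lecture Notes in Computer Science*, pages 258–270. Springer, 2010.

[17] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[18] F. de Meijer, V. Piccialli, R. Sotirov, and A. Sudoso. Beyond binarity: Semidefinite programming for ternary quadratic problems. arXiv:2603.28979, 2026.

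[19] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. In *Proceedings of STOC*, 2016.

[20] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 9:141–160, 1998.

[21] P. Raghavendra and D. Steurer. Integrality gaps for strong SDP relaxations of unique games. In *Proceedings of FOCS*, 2009.

[22] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proceedings of SODA*, 2012.

[23] L. Wei, T. Xu, and K. Yu. On the Chvátal–Gomory closure of integer quadratic programs. arXiv:2610.34053, 2026.
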